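\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\lam}{\lambda}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Private Convex Optimization without a Norm:\\ A Square-Root Law for the Price of Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

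\begin{abstract}
We show that private convex optimization can be reduced to non-private learning, with no norm,
Lipschitz bound or mirror map. Suppose a class of bounded convex losses on a convex body in $\R^d$
can be learned to excess risk $\alpha$ from $B\ge 1/\alpha$ samples, in the presence of a known
quadratic regularizer. Then its empirical risk can be minimized to error $\tO(\alpha)$, with
$(\eps,\delta)$-differential privacy, from $\tO(\sqrt{dB/\alpha}/\eps)$ samples. For constant $\eps$,
this is the geometric mean of the non-private sample size and the $d/\alpha$ samples used by the
exponential mechanism. We prove that the bound is tight in $d$, $B$, $\alpha$ and $\eps$, up to
logarithmic factors.

The same law holds instance by instance, for both empirical and population risk. One algorithm,
private on all inputs, attains it whenever $B$ samples from the actual input distribution do not
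overfit. The main tool is a Lipschitz extension theorem for arbitrary vector-valued statistics,
whose loss is a local Gaussian width and does not otherwise depend on the dimension. Our results
concern sample complexity, and the algorithm takes exponential time.
\end{abstract}

\section{Introduction}

How many more samples does it take to minimize a convex loss privately than to minimize it at all?
For bounded convex losses in dimension $d$, the exponential mechanism reaches excess empirical risk
$\alpha$ with $O(d/(\alpha\eps))$ samples \cite{MT07,BST14}. In the Euclidean Lipschitz setting,
approximate differential privacy lowers $d$ to $\sqrt d$ \cite{BST14,BFTT19}. Gopi, Lee, Liu, Shen
and Tian \cite{GLL+23} carried this saving to general norms. Given a regularizer which is
$1$-strongly convex in the norm and has range $\Theta$, their regularized exponential mechanism uses
$\tO(\sqrt{d\Theta}/(\alpha\eps))$ samples on $1$-Lipschitz losses.

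That result leaves open what is responsible for the saving, because its hypothesis is restrictive in
three ways. First, a regularizer of small range amounts to a $\sqrt T$ regret bound for
\emph{online} linear optimization \cite{SST11}, which is more than statistical learning requires.
Second, the regularizer is public, so it cannot exploit structure that is visible only in the data.
Third, the losses enter only through a Lipschitz constant. When no good regularizer is available,
the guarantee falls back to $d$ samples, however easy the problem is without privacy.

We show that learnability alone is enough. If $B$ samples give error $\alpha\ge1/B$ without privacy,
then $n$ samples give error
\[\tO\Big(\alpha+\frac{dB}{n^2\eps^2}\Big)\]
with privacy. Section~\ref{ssec:results} states the results, Section~\ref{ssec:tech} explains the
proof, and Section~\ref{ssec:prior} discusses earlier work.

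\subsection{Our results}\label{ssec:results}

We consider empirical risk minimization (ERM) and stochastic convex optimization (SCO) in the
following setting.

\begin{assumption}\label{as:main}
The domain and the losses satisfy the following.
\begin{enumerate}
\item[(1)] $\X\subset\R^d$ is compact and convex, with nonempty interior.
\item[(2)] For each $s$ in a set $\Omega$, the loss $f(\cdot;s):\X\to[0,1]$ is convex and continuous.
\end{enumerate}
\end{assumption}

For a distribution $\cP$ on $\Omega$, let $F_\cP:=\E_{s\sim\cP}f(\cdot;s)$. We identify a dataset
$\D\in\Omega^n$ with its empirical distribution, so $F_\D$ is the empirical risk. We measure
non-private difficulty by how much a sample underestimates the optimal value.

\begin{definition}[optimism]
For an integer $B\ge1$, let
\[\gamma_\cP(B):=\sup_\psi\Big\{\min_{\X}(F_\cP+\psi)-\E_{S\sim\cP^B}\min_{\X}(F_S+\psi)\Big\},\]
where $\psi$ ranges over continuous convex functions on $\X$.
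\end{definition}

Optimism is affine invariant. It is at most $\E\sup_\X(F_\cP-F_S)$, so it is small under uniform
convergence. It can also be small without uniform convergence: for Lipschitz losses it is bounded by
the Rademacher complexity of \emph{linear} losses (Lemma~\ref{lem:rad}).

\paragraph{Private ERM and SCO.} Our main result is the following.

\begin{theorem}[Informal, see Theorems~\ref{thm:erm} and~\ref{thm:sco}]\label{thm:informal}
Let $\eps\le1$, $\delta\le\frac12$ and $n=\widetilde\Omega(B)$. There is an
$(\eps,\delta)$-differentially private algorithm such that, for all losses satisfying
Assumption~\ref{as:main} and every $\cP$, its output $x$ on $n$ samples from $\cP$ satisfies
\[\E F_\cP(x)-\min_\X F_\cP=\tO\Big(\gamma_\cP(B)+\frac1B+\frac{dB\log\frac1\delta}{n^2\eps^2}\Big).\]
The same bound holds for the empirical risk of every dataset $\D$, with $\gamma_\D(B)$ in place of
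$\gamma_\cP(B)$.
\end{theorem}

The algorithm is told nothing about the geometry of the losses. Its guarantee therefore holds for
all norms at once, and it improves whenever the particular input is easy.

\paragraph{A tight black-box reduction.} Optimism may be replaced by the error $\alpha$ of any
distribution-free learner which uses $B$ samples and accepts a quadratic regularizer
(Theorem~\ref{thm:bb}). For $B\ge 1/\alpha$, excess empirical risk $\tO(\alpha)$ is then achieved
privately with
\begin{equation}\label{eq:law}
n=\tO\Big(\frac1\eps\sqrt{B\cdot\frac d\alpha}\Big).
\end{equation}
Theorem~\ref{thm:lower} shows that \eqref{eq:law} is tight up to logarithmic factors throughout the
range $1/\alpha\lesssim B\lesssim d/\alpha$. At the lower end of this range it equals the Euclidean
bound $\sqrt d/(\alpha\eps)$. At the upper end it equals the bound $d/(\alpha\eps)$ of the
exponential mechanism.

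\paragraph{Applications.} Table~\ref{tab} lists three consequences. For example, fix any Banach
space whose dual has nontrivial Rademacher type. On its $d$-dimensional subspaces, any fixed
accuracy is reached with $\tO(\sqrt d/\eps)$ samples. This covers spaces with no uniformly convex
renorming \cite{Jam78}.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
Setting & Optimism & This paper & \cite{GLL+23}\\ \hline
Fast non-private rate & $k/B$ & $\sqrt{dk}/(n\eps)$ \ $(\star)$ & needs a regularizer\\ \hline
Dual norm of type $\frac p{p-1}$, $p\ge 2$ & $B^{-1/p}$ & $(\sqrt d/(n\eps))^{2/(p+1)}$ &
$d^{1-1/p}/(n\eps)$ in $\ell_p$\\ \hline
Gradients in an unknown $k$-dim.\ subspace & $\sqrt{k/B}$ & $(\sqrt{dk}/(n\eps))^{2/3}$ &
$d/(n\eps)$ in $\ell_\infty$\\ \hline
\end{tabular}
\caption{The privacy term of the excess risk (Corollaries~\ref{cor:rate} and~\ref{cor:norm}),
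omitting logarithmic factors and type constants. In the last two rows, the Lipschitz constant times
the diameter is $1$. The bound $(\star)$ is matched by Theorem~\ref{thm:lower}.}\label{tab}
\end{table}

\paragraph{Limitations.} Our algorithm examines all subsets of the data, so it is not efficient. We
also lose logarithmic factors. Finally, \eqref{eq:law} is tight in the worst case over classes, and
need not be tight for a given class. When a regularizer of small range is known, the bound of
\cite{GLL+23} is better than \eqref{eq:law} by a factor $\alpha^{-1/2}$. Theorem~\ref{thm:lower}
shows that this factor cannot be removed from \eqref{eq:law} in general. We do not know whether it
can be removed for the class of all Lipschitz losses in an arbitrary norm.

\subsection{Our techniques}\label{ssec:tech}

We first reduce optimization to Euclidean estimation. Put $\X$ in a well-rounded position and add
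$\lam\|x-c\|_2^2$ to the objective. If the minimizer can be estimated privately with squared error
$O(\alpha/\lam)$, we can move $c$ to the estimate, double $\lam$, and repeat. Logarithmically many
rounds suffice. This loop follows the iterative localization of \cite{FKT20}, but the Euclidean norm
here is unrelated to the losses, and the minimizer may be very sensitive to one record.

A non-private solution on $B$ samples already has squared error $\alpha/\lam$. Averaging such
solutions, as in sample-and-aggregate \cite{NRS07}, leads to $n\approx B\sqrt d/\eps$. Replacing $B$
by $\sqrt B$ requires more. An average over subsamples depends weakly on most records, but some
records may have a large influence, and deleting them may make others influential. We handle this
with a general extension theorem.

Let $T$ assign a vector $T_J(\D)\in\R^d$ to each $\D\in\Omega^n$ and $J\subseteq[n]$, depending only
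on $J$ and on the records indexed by $J$. For $\tau>0$, define the \emph{offset width}
\[w_\tau(\D):=\E_{u\sim\Nor(0,I_d)}\max_{J\subseteq[n]}\big\{\ip u{T_J(\D)}-\tau(n-|J|)\big\}.\]

\begin{theorem}[Stable selection]\label{thm:select}
For every such $T$ and $\tau$ there is a map $M:\Omega^n\to\R^d$ with the following properties.
\begin{enumerate}
\item[(1)] $\|M(\D)-M(\D')\|_2\le4\tau$ whenever $\D$ and $\D'$ differ in one record.
\item[(2)] For each $\D$ there is a random set $J$ with $M(\D)=\E\,T_J(\D)$ and
$\E[n-|J|]\le 8w_\tau(\D)/\tau$.
\end{enumerate}
\end{theorem}

For each direction $u$, two players delete records at a price, one to lower $\ip u{T_J}$ and one to
raise it. The value of this game is Lipschitz in the dataset. We let $M$ be its average gradient in
$u$, and Gaussian integration by parts transfers the Lipschitz bound to $M$ with no loss.

It remains to bound the width when $T_J$ is an average over subsamples of $J$. Deleting a fraction
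$q$ of the data changes the law of a subsample by only $O(qB)$ in KL divergence. This gives a width
proportional to $\sqrt B$, in any dimension.

\subsection{Prior work}\label{ssec:prior}

\paragraph{Private convex optimization.} The Euclidean rates are due to \cite{BST14,BFTT19}.
Non-Euclidean settings were studied in \cite{TTZ14,AFKT21,BGN21}. The closest work is \cite{GLL+23},
which builds on \cite{GLL22}. Its successors \cite{GLL+23b,GST26} improve the query complexity at
the same risk. All of these algorithms are designed for a geometry known in advance. To our
knowledge, no bound of the form \eqref{eq:law} was known for general convex classes.

\paragraph{Black-box privatization.} Sample-and-aggregate \cite{NRS07} is the classical method. For
real-valued statistics, private releases built from the values on sub-datasets appear in
\cite{CD20,FDY22,LRSS25}. Our scalar game is a variant of the monotonization and extension ideas
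there, especially those of \cite{LRSS25}. Vector-valued Lipschitz extension is known to be harder
\cite{RS16}. Afzali, Ashtiani and Smith \cite{AAS26} recently gave a black-box evaluator for
high-dimensional functions and applied it to user-level convex optimization. Influential records in
averages over subsamples are treated in \cite{CLPS24}.

\paragraph{Tools.} Averaging a gradient over Gaussian directions is the construction of the Steiner
point, which is used as a stable selector in convex body chasing \cite{BKL+20}. We apply it to a
game value in place of a support function. The width bound uses a standard change of measure, as in
\cite{RZ16}. Lemma~\ref{lem:rad} linearizes at the population minimizer, as in \cite{CLY24}. The
lower bound combines the fingerprinting argument of \cite{BUV14,DSS+15} with a stability argument
in the style of \cite{BE02}.

\section{Preliminaries}

\paragraph{General notation.} We write $[n]=\{1,\dots,n\}$ and, from now on, $|x|=\|x\|_2$ for
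vectors. For $J\subseteq[n]$, let $q_J:=1-|J|/n$. For a tuple $S$ of indices, $\D_S$ is the
corresponding tuple of records. The notation $\tO$ hides factors polylogarithmic in $d$, $n$, $B$
and $1/\delta$. All maps are assumed measurable. By John's theorem, after an affine change of
variables we may assume
\begin{equation}\label{eq:john}
\{x:|x|\le1\}\subseteq\X\subseteq\{x:|x|\le d\}.
\end{equation}

\paragraph{Optimization.} When $\lam>0$ and $c\in\X$ are fixed, we write
$G_\cQ(x):=F_\cQ(x)+\lam|x-c|^2$, and we let $x_\cQ$ be its minimizer over $\X$. Strong convexity
gives
\begin{equation}\label{eq:sc}
G_\cQ(x)-G_\cQ(x_\cQ)\ge\lam|x-x_\cQ|^2\qquad\text{for all }x\in\X.
\end{equation}

\begin{fact}\label{fact:min}
Under Assumption~\ref{as:main}, the following hold for all distributions $\cQ,\cQ'$.
\begin{enumerate}
\item[(1)] $\lam|x_\cQ-c|^2\le1$.
\item[(2)] $\lam|x_\cQ-x_{\cQ'}|^2\le\|\cQ-\cQ'\|_{\mathrm{TV}}$.
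\item[(3)] If $S\sim\cQ^B$, then $\E\,\lam|x_S-x_\cQ|^2\le\min G_\cQ-\E\min G_S\le\gamma_\cQ(B)$.
This also holds if $\cQ$ is a dataset and $S$ consists of $B$ records drawn without replacement.
\end{enumerate}
\end{fact}
\begin{proof}
Item (1) follows from $G_\cQ(x_\cQ)\le G_\cQ(c)\le1$. For (2), let $H=F_\cQ-F_{\cQ'}$. Two uses of
\eqref{eq:sc} give $2\lam|x_\cQ-x_{\cQ'}|^2\le H(x_{\cQ'})-H(x_\cQ)$, and
$|H|\le\|\cQ-\cQ'\|_{\mathrm{TV}}$ pointwise.

For (3), take expectations in $\lam|x_S-x_\cQ|^2\le G_S(x_\cQ)-\min G_S$. This gives the first
inequality under either sampling rule. For independent samples, the second is the definition of
$\gamma$. Now let $S$ be drawn without replacement. We can generate a sample $S'$ with replacement
by drawing its pattern of repeated indices, and filling the pattern with randomly chosen distinct
entries of $S$. By symmetry $\E[G_{S'}\mid S]=G_S$, so $\E\min G_{S'}\le\E\min G_S$.
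\end{proof}

\paragraph{Probability.} We use the Donsker--Varadhan inequality,
$\E_\rho h\le\KL(\rho\|\pi)+\log\E_\pi e^h$. We also use Gaussian integration by parts: if
$\phi:\R^d\to\R$ is Lipschitz and $u\sim\Nor(0,I_d)$, then $\E[\phi(u)u]=\E\nabla\phi(u)$.

\paragraph{Privacy.} Two datasets are neighbors if they differ in one record. An algorithm is
$(\eps,\delta)$-differentially private if its output laws $P,P'$ on any two neighbors satisfy
$P(A)\le e^\eps P'(A)+\delta$ for all events $A$. It satisfies $\mu$-Gaussian differential privacy
($\mu$-GDP) if $P$ and $P'$ are at least as hard to distinguish as $\Nor(0,1)$ and $\Nor(\mu,1)$.
The sensitivity of a map $M$ is the supremum of $|M(\D)-M(\D')|$ over neighbors.

\begin{fact}[\cite{DRS22}]\label{fact:gdp}
If $M$ has sensitivity at most $\Delta$, then $M(\D)+\Nor(0,(\Delta/\mu)^2I_d)$ is $\mu$-GDP. An
adaptive composition of $\mu_t$-GDP algorithms is $(\sum_t\mu_t^2)^{1/2}$-GDP, and post-processing
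preserves GDP. A $\mu$-GDP algorithm is $(\eps,\delta)$-differentially private if
$\eps\ge\mu^2/2+\mu\sqrt{2\log(1/\delta)}$.
\end{fact}

We state upper bounds in terms of $\mu$. For $\eps\le1$ and $\delta\le\frac12$, one may take
$\mu=\Theta(\eps/\sqrt{\log(1/\delta)})$.

\section{Stable selection}\label{sec:select}

We prove Theorem~\ref{thm:select} in Section~\ref{ssec:game}, and apply it to averages over
subsamples in Section~\ref{ssec:width}. This section does not use convexity.

\subsection{The deletion game}\label{ssec:game}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
For $u\in\R^d$, define
\[\phi_\D(u):=\min_{I\subseteq[n]}\ \max_{J\subseteq I}\
\big\{\ip u{T_J(\D)}+2\tau(n-|I|)-2\tau(|I|-|J|)\big\},\]
and let $M(\D):=\E[\phi_\D(u)\,u]$, where $u\sim\Nor(0,I_d)$.

\emph{Sensitivity.} Let $\D$ and $\D'$ differ in record $i$. Fix $u$, let $I$ attain the minimum for
$\D$, and put $I'=I\setminus\{i\}$. Every $J\subseteq I'$ is a subset of $I$ and satisfies
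$T_J(\D')=T_J(\D)$. Hence the payoff of $(I',J)$ on $\D'$ exceeds the payoff of $(I,J)$ on $\D$ by at
most $4\tau$. Thus $\phi_{\D'}(u)\le\phi_\D(u)+4\tau$, and by symmetry
$|\phi_\D-\phi_{\D'}|\le4\tau$ everywhere. For every unit vector $v$,
\[\ip v{M(\D)-M(\D')}\le4\tau\,\E|\ip vu|\le4\tau.\]

\emph{Representation.} Fix $\D$ and drop it from the notation. For each $u$, let $I(u)$ attain the
minimum, and let $J(u)$ attain the maximum given $I(u)$, breaking ties by a fixed order. The function
$\phi$ is a min-max of finitely many affine functions, so it is Lipschitz. For $u$ outside finitely
many hyperplanes, distinct affine functions in this family take distinct values. Near such a $u$,
the function $\phi$ equals the payoff of the fixed pair $(I(u),J(u))$, so $\nabla\phi(u)=T_{J(u)}$.
Integration by parts gives $M(\D)=\E\,T_{J(u)}$.

\emph{Number of deletions.} Let $Y(u):=\max_J\{\ip u{T_J}-\tau(n-|J|)\}$ and $W(u):=Y(u)+Y(-u)$, so
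that $\E W=2w_\tau$. Write $I=I(u)$, $J=J(u)$, $a=n-|I|$ and $b=|I|-|J|$. By the definition of $Y$,
\begin{equation}\label{eq:Y}
\ip u{T_I}\ge-Y(-u)-\tau a,\qquad\ip u{T_J}\le Y(u)+\tau(a+b).
\end{equation}
The first player could have chosen $[n]$, and the second could have answered $I$ with $I$ itself.
Therefore
\[Y(u)\ge\phi(u)\ge\ip u{T_I}+2\tau a\ge-Y(-u)+\tau a,\]
which gives $\tau a\le W(u)$. Next, $J$ is at least as good a reply as $I$. By \eqref{eq:Y},
\[2\tau b\le\ip u{T_J-T_I}\le W(u)+\tau(2a+b),\]
which gives $\tau b\le3W(u)$. Thus $n-|J|=a+b\le4W(u)/\tau$. Taking expectations proves (2).
\end{proof}

\subsection{The width of averages over subsamples}\label{ssec:width}

For $J\subseteq[n]$ with $|J|\ge n/2$, let $\pi_J$ be the law of a tuple of $B$ uniformly random
indices from $J$. We allow two rules: sampling with replacement, or, if $n\ge4B$, sampling without
replacement. Under either rule $\pi_J$ is $\pi_{[n]}$ conditioned on $J^B$, and
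\begin{equation}\label{eq:kl}
\KL(\pi_J\|\pi_{[n]})\le4Bq_J.
\end{equation}
Indeed, with replacement the divergence is $B\log\frac n{|J|}\le2Bq_J$. Without replacement it is
$\sum_{i=0}^{B-1}\log\frac{n-i}{|J|-i}\le B\frac{n-|J|}{|J|-B}\le4Bq_J$.

\begin{proposition}\label{prop:stable}
Fix a sampling rule, $\lam>0$, $c\in\R^d$, and any map $\cA:\Omega^B\to\R^d$. There is a map
$M:\Omega^n\to\R^d$ with sensitivity at most $\frac{20}n\sqrt{B/\lam}$ and the following property.
Suppose $\D\in\Omega^n$, $x^\star\in\R^d$ and $\kappa\ge0$ satisfy $\lam|x^\star-c|^2\le1$ and
\begin{equation}\label{eq:hyp}
\E_{S\sim\pi_J}\,\lam|\cA(\D_S)-x^\star|^2\le2\kappa+2q_J\qquad\text{whenever }|J|\ge n/2.
\end{equation}
Then $\lam|M(\D)-x^\star|^2\le6(\kappa+1/B)$.
\end{proposition}
\begin{proof}
Let $T_J(\D):=\E_{S\sim\pi_J}\cA(\D_S)$ if $|J|\ge n/2$, and $T_J(\D):=c$ otherwise. Let $M$ be the
map of Theorem~\ref{thm:select} with $\tau=\frac5n\sqrt{B/\lam}$. The sensitivity bound is immediate.

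Fix $\D$, $x^\star$ and $\kappa$ as in the statement, and put $a_S:=\sqrt\lam(\cA(\D_S)-x^\star)$.
Add one symbol $\star$ to the set of index tuples, with $a_\star:=\sqrt\lam(c-x^\star)$. For
$|J|<n/2$, let $\pi_J$ be the point mass at $\star$, and note that $|a_\star|^2\le1\le2q_J$ in this
case. Let $\pi$ be the equal mixture of $\pi_{[n]}$ and the point mass at $\star$. By \eqref{eq:kl}
and \eqref{eq:hyp}, every $J\subseteq[n]$ satisfies
\[\sqrt\lam(T_J-x^\star)=\E_{\pi_J}a_S,\qquad\E_{\pi_J}|a_S|^2\le2\kappa+2q_J,\qquad
\KL(\pi_J\|\pi)\le\log2+4Bq_J.\]
Define $Z(u):=\E_{S\sim\pi}\exp\big(\sqrt B\ip u{a_S}-\frac B2|a_S|^2\big)$. For Gaussian $u$ we have
$\E Z(u)=1$, and hence $\E\log Z(u)\le0$. By the Donsker--Varadhan inequality, for all $u$ and $J$,
\[\sqrt{B\lam}\,\ip u{T_J-x^\star}\le\frac B2\E_{\pi_J}|a_S|^2+\KL(\pi_J\|\pi)+\log Z(u)
\le B\kappa+5Bq_J+\log2+\log Z(u).\]
Our choice of $\tau$ gives $5Bq_J=\sqrt{B\lam}\,\tau(n-|J|)$. Move this term to the left, maximize
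over $J$, and take expectations. Since $\E\ip u{x^\star}=0$, we get
\[w_\tau(\D)\le\sqrt{B/\lam}\,(\kappa+1/B).\]
The random set $J$ of Theorem~\ref{thm:select} therefore satisfies
$\E q_J\le 8w_\tau/(\tau n)\le\frac85(\kappa+1/B)$. By Jensen's inequality,
\[\lam|M(\D)-x^\star|^2\le\E_J\E_{\pi_J}|a_S|^2\le2\kappa+2\E q_J\le6(\kappa+1/B).\qedhere\]
\end{proof}

The map $M$ does not depend on $x^\star$ or $\kappa$, and its sensitivity bound does not use
\eqref{eq:hyp}. This is why our algorithms remain private on inputs that are hard to learn.

\section{Private ERM and SCO without a norm}

Section~\ref{ssec:loop} reduces optimization to estimating regularized minimizers.
Sections~\ref{ssec:main} and~\ref{ssec:bb} combine this reduction with
Proposition~\ref{prop:stable}, and Section~\ref{ssec:apps} gives applications.

\subsection{Reduction to Euclidean estimation}\label{ssec:loop}

Throughout this section, let
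\[L:=1+\lceil\log_2(d^2B^3)\rceil,\qquad\lam_t:=\frac{2^t}{Bd^2}\quad(0\le t<L).\]

\begin{lemma}\label{lem:loop}
Let $F:\X\to[0,1]$ be convex and continuous. Let $c_0=0$, let $c_1,\dots,c_L$ be random points of
$\X$, and let $x_t$ minimize $F(x)+\lam_t|x-c_t|^2$ over $\X$. Suppose that $\xi\ge2/B$ and
$\E\,\lam_t|c_{t+1}-x_t|^2\le\xi$ for all $t<L$. Then $\hat x:=(1-1/B)c_L$ lies in $\X$, and
\[\E F(\hat x)-\min_\X F\le2L\xi.\]
\end{lemma}
\begin{proof}
By \eqref{eq:john}, $F(x_0)\le\min F+\lam_0d^2=\min F+1/B$. For $1\le t<L$, optimality of $x_t$ gives
$F(x_t)\le F(x_{t-1})+\lam_t|x_{t-1}-c_t|^2$. The last term has expectation at most $2\xi$.

Let $e=c_L-x_{L-1}$. If $|e|\le1/B$, then $y:=(B-1)e$ lies in $\X$ by \eqref{eq:john}, and
$\hat x=(1-\frac1B)x_{L-1}+\frac1By$. Convexity then gives $F(\hat x)\le F(x_{L-1})+1/B$. Since
$\lam_{L-1}\ge B^2$, Markov's inequality gives $\Pr[|e|>1/B]\le\xi$, and on that event we use
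$F(\hat x)\le1$. The total excess is at most $2/B+(2L-1)\xi\le2L\xi$.
\end{proof}

\subsection{Private ERM and SCO under Assumption~\ref{as:main}}\label{ssec:main}

The algorithm starts from $c_0=0$. For $t=0,\dots,L-1$, it uses a dataset $\D_t$ of size $m\ge4B$ and
a privacy parameter $\mu_0$ as follows.
\begin{enumerate}
\item[(1)] Set $(\lam,c)=(\lam_t,c_t)$. Let $M_t$ be the map of Proposition~\ref{prop:stable} for
datasets of size $m$, with sampling without replacement and $\cA(S)=x_S$.
\item[(2)] Let $c_{t+1}$ be the Euclidean projection onto $\X$ of
$M_t(\D_t)+\Nor\big(0,\frac{400B}{\lam_tm^2\mu_0^2}I_d\big)$.
\end{enumerate}
It returns $\hat x=(1-1/B)c_L$. By Fact~\ref{fact:gdp}, each round is $\mu_0$-GDP with respect to
$\D_t$.

\begin{lemma}\label{lem:round}
Fix $c_t$, $\D_t$, and $x^\star\in\X$ with $\lam_t|x^\star-c_t|^2\le1$. Let
$\kappa:=\E\,\lam_t|x_S-x^\star|^2$, where $S$ consists of $B$ records of $\D_t$ drawn without
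replacement. Then
\[\E\,\lam_t|c_{t+1}-x^\star|^2\le6\Big(\kappa+\frac1B\Big)+\frac{400\,dB}{m^2\mu_0^2}.\]
\end{lemma}
\begin{proof}
We verify \eqref{eq:hyp}. Let $J\subseteq[m]$ with $|J|\ge m/2$. Draw indices from $\pi_{[m]}$, and
replace those outside $J$ by distinct, uniformly random, unused indices of $J$. By symmetry the
result has law $\pi_J$. The expected fraction of indices replaced is $q_J$. If $S$ and $S'$ are the
samples before and after replacement, Fact~\ref{fact:min}(2) gives $\E\,\lam_t|x_S-x_{S'}|^2\le q_J$.
Hence $\E\,\lam_t|x_{S'}-x^\star|^2\le2\kappa+2q_J$.

Proposition~\ref{prop:stable} now gives the first term of the bound. The noise is centered and
contributes the second term. Projection onto $\X$ does not increase the distance to $x^\star$.
\end{proof}

\begin{theorem}[Private ERM]\label{thm:erm}
Under Assumption~\ref{as:main}, let $n\ge4B$. Run the algorithm with $\D_t=\D$ for all $t$ and
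$\mu_0=\mu/\sqrt L$. It is $\mu$-GDP, and for every $\D\in\Omega^n$,
\[\E F_\D(\hat x)-\min_\X F_\D\le12L\Big(\gamma_\D(B)+\frac1B\Big)+\frac{800L^2dB}{n^2\mu^2}.\]
\end{theorem}
\begin{proof}
Privacy follows by composition. In round $t$, apply Lemma~\ref{lem:round} with $x^\star=x_\D$. This
choice is allowed by Fact~\ref{fact:min}(1), and $\kappa\le\gamma_\D(B)$ by Fact~\ref{fact:min}(3).
Lemma~\ref{lem:loop} therefore applies to $F_\D$ with $\xi=6(\gamma_\D(B)+1/B)+400LdB/(n\mu)^2$.
\end{proof}

\begin{theorem}[Private SCO]\label{thm:sco}
Under Assumption~\ref{as:main}, let $n\ge4BL$. Run the algorithm with $\mu_0=\mu$ on $L$ disjoint
batches $\D_t$ of size $m=\lfloor n/L\rfloor$. It is $\mu$-GDP, and for every $\cP$, on input
$\D\sim\cP^n$,
\[\E F_\cP(\hat x)-\min_\X F_\cP\le12L\Big(\gamma_\cP(B)+\frac1B\Big)+\frac{3200L^3dB}{n^2\mu^2}.\]
\end{theorem}
\begin{proof}
Each record is read in at most one round, so the composition is $\mu$-GDP. In round $t$, condition on
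$c_t$, which is independent of $\D_t$, and apply Lemma~\ref{lem:round} with $x^\star=x_\cP$. Once we
average over $\D_t$, the subsample $S$ has law $\cP^B$. Thus $\E\kappa\le\gamma_\cP(B)$ by
Fact~\ref{fact:min}(3). Since $m\ge n/(2L)$, Lemma~\ref{lem:loop} applies to $F_\cP$ with
$\xi=6(\gamma_\cP(B)+1/B)+1600L^2dB/(n\mu)^2$.
\end{proof}

\subsection{A black-box reduction to non-private learning}\label{ssec:bb}

We say that the losses are \emph{$(\alpha,B)$-learnable} if, for every convex quadratic $\psi$, there
is an algorithm $\cA_\psi:\Omega^B\to\X$ such that every distribution $\cQ$ on $\Omega$ satisfies
\[\E_{S\sim\cQ^B}(F_\cQ+\psi)(\cA_\psi(S))\le\min_\X(F_\cQ+\psi)+\alpha.\]
The learner need not be stable. By convexity, a randomized learner can be replaced by its mean.

\begin{theorem}\label{thm:bb}
Under Assumption~\ref{as:main}, suppose the losses are $(\alpha,B)$-learnable. For every $n$ there
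is a $\mu$-GDP algorithm whose expected excess empirical risk, on every dataset, is at most
\[12L\Big(\alpha+\frac1B\Big)+\frac{800L^2dB}{n^2\mu^2}.\]
For $n\ge L$, there is also a $\mu$-GDP algorithm whose expected excess population risk is
\[O\Big(L\Big(\alpha+\frac1B\Big)+\frac{L^2B}n+\frac{L^3dB}{n^2\mu^2}\Big).\]
\end{theorem}
\begin{proof}
Use the algorithms of Theorems~\ref{thm:erm} and~\ref{thm:sco} with two changes: sample with
replacement, and take $\cA=\cA_\psi$ for $\psi=\lam_t|\cdot-c_t|^2$. The condition $m\ge4B$ is no
longer needed, and the privacy proofs are unchanged.

Fix a round, and write $\D$ for its dataset and $\lam$ for $\lam_t$. Let $\D_J$ denote the records
indexed by $J$. Learnability on $\D_J$ and \eqref{eq:sc} give
$\E_{S\sim\pi_J}\lam|\cA(\D_S)-x_{\D_J}|^2\le\alpha$. Fact~\ref{fact:min}(2) gives
$\lam|x_{\D_J}-x_\D|^2\le q_J$. So \eqref{eq:hyp} holds with $x^\star=x_\D$ and $\kappa=\alpha$, and
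\begin{equation}\label{eq:bb}
\lam|M_t(\D)-x_\D|^2\le6(\alpha+1/B).
\end{equation}
The empirical bound follows as in Theorem~\ref{thm:erm}.

For the population bound, let $\D\sim\cP^m$, $S\sim\pi_{[m]}$ and $y=\cA(\D_S)$. Given the indices
$S$, all but at most $B$ records of $\D$ are independent of $y$. Therefore
\[\E\min G_\D+\alpha\ge\E G_\D(y)\ge\E G_\cP(y)-B/m\ge\min G_\cP-B/m.\]
Fact~\ref{fact:min}(3), with sample size $m$, gives $\E\,\lam|x_\D-x_\cP|^2\le\alpha+B/m$. Combined
with \eqref{eq:bb}, this shows $\E\,\lam|M_t(\D)-x_\cP|^2\le14\alpha+12/B+2B/m$. Add the noise and
apply Lemma~\ref{lem:loop}.
\end{proof}

\subsection{Applications}\label{ssec:apps}

We first optimize the choice of $B$.

\begin{corollary}\label{cor:rate}
Under Assumption~\ref{as:main}, let $k,p\ge1$. There is a $\mu$-GDP algorithm whose expected excess
population risk is
\[\tO\Big(\Big(\frac kn\Big)^{1/p}+\Big(\frac{dk}{n^2\mu^2}\Big)^{1/(p+1)}\Big)\]
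for every $\cP$ such that $\gamma_\cP(B)\le(k/B)^{1/p}$ for all $B$. The same holds for the empirical
risk of every dataset satisfying this condition.
\end{corollary}
\begin{proof}
Let $L_0=1+\lceil\log_2(d^2n^3)\rceil$, and let $B$ be the integer part of
\[\min\Big\{\frac n{4L_0},\ k^{1/(p+1)}\Big(\frac{n^2\mu^2}d\Big)^{p/(p+1)}\Big\}.\]
If $B=0$, the claimed bound holds trivially, since the excess risk is at most $1$. Otherwise apply
Theorem~\ref{thm:sco} or Theorem~\ref{thm:erm}, and use $1/B\le(k/B)^{1/p}$.
\end{proof}

The case $p=1$ is the first row of Table~\ref{tab}. For the other rows we bound the optimism of
Lipschitz losses.

\begin{lemma}\label{lem:rad}
Suppose that, for $\cP$-almost every $s$, the loss $f(\cdot;s)$ extends to a convex function on
$\R^d$ whose subgradients lie in a compact set $K$. Then, with independent uniform signs $\sigma_i$,
\[\gamma_\cP(B)\le\sup_{z_1,\dots,z_B\in K}\ \E\sup_{x,y\in\X}\frac1B\sum_{i=1}^B\sigma_i\ip{z_i}{x-y}.\]
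\end{lemma}
\begin{proof}
Fix $\psi$, and let $x^\star$ minimize $F_\cP+\psi$ over $\X$. By the sum rule for subdifferentials,
there is $\bar g\in\partial F_\cP(x^\star)$ with $\psi(x)\ge\psi(x^\star)-\ip{\bar g}{x-x^\star}$ on
$\X$. Subdifferentials commute with expectation \cite{Ber73}, so $\bar g=\E g(s)$ for a measurable
choice of $g(s)\in\partial f(x^\star;s)\subseteq K$. Let $g_S$ be the average of $g$ over
$S\sim\cP^B$. For all $x\in\X$,
\[(F_S+\psi)(x^\star)-(F_S+\psi)(x)\le\ip{\bar g-g_S}{x-x^\star}.\]
Maximizing over $x$ and taking expectations gives
\[\min(F_\cP+\psi)-\E\min(F_S+\psi)\le\E\sup_{x\in\X}\ip{\bar g-g_S}x.\]
By symmetrization, the right side is at most $2\E\sup_x\frac1B\sum_i\sigma_i\ip{g(s_i)}x$. Since the
signs are symmetric, this equals $\E\sup_{x,y}\frac1B\sum_i\sigma_i\ip{g(s_i)}{x-y}$.
\end{proof}

A norm $\|\cdot\|_*$ has type $q\in(1,2]$ with constant $C$ if
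$\E\|\sum_i\sigma_iz_i\|_*\le C(\sum_i\|z_i\|_*^q)^{1/q}$ for all finite sequences $(z_i)$. For
$2\le p<\infty$, the duals of the $\ell_p$ and Schatten-$p$ norms have type $p/(p-1)$ with
constant $1$.

\begin{corollary}\label{cor:norm}
Suppose that, in some norm, $\X$ has diameter at most $1$ and the losses are convex and $1$-Lipschitz
on $\R^d$. The bound of Corollary~\ref{cor:rate} holds in each of the following cases.
\begin{enumerate}
\item[(1)] The dual norm has type $p/(p-1)$ with constant $C$, and $k=C^p$.
\item[(2)] Almost surely the subgradients lie in a fixed $k$-dimensional subspace, and $p=2$.
\end{enumerate}
The algorithm needs to know $k$ and $p$, but neither the norm nor the subspace.
\end{corollary}
\begin{proof}
Subtracting from each loss its minimum over $\X$ puts its values in $[0,1]$. In case (1),
Lemma~\ref{lem:rad} gives $\gamma_\cP(B)\le CB^{-1/p}$.

In case (2), let $V$ be the orthogonal projection of $\X-\X$ onto the subspace. It is a symmetric
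convex body there, so John's theorem gives a centered ellipsoid $\mathcal E$ with
$\mathcal E\subseteq V\subseteq\sqrt k\,\mathcal E$. The support function $h$ of $\mathcal E$ is a
Hilbert norm, and $h(z)\le1$ for each subgradient $z$. Lemma~\ref{lem:rad} gives
\[\gamma_\cP(B)\le\sqrt k\,\sup_{z_1,\dots,z_B}\E\,h\Big(\frac1B\sum_i\sigma_iz_i\Big)
\le\sqrt{k/B}.\qedhere\]
\end{proof}

\section{A matching lower bound}

\begin{theorem}\label{thm:lower}
For all integers $1\le k\le d$, there is a class of losses on $\X=[-1,1]^d$ which satisfies
Assumption~\ref{as:main} and has the following properties.
\begin{enumerate}
\item[(1)] For every $B$, the class is $(4k/B,B)$-learnable, and $\gamma_\cP(B)\le4k/B$ for all $\cP$.
\item[(2)] Let $\eps\le1$ and $\delta\le\eps/(5\sqrt d)$. Every $(\eps,\delta)$-differentially private
algorithm has expected excess empirical risk $\Omega(\min\{1,\sqrt{dk}/(n\eps)\})$ on some dataset of
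size $n$.
\end{enumerate}
\end{theorem}

Given $\alpha$ and $B$ with $4\le\alpha B\le4d$, take $k=\lfloor\alpha B/4\rfloor$. The class is then
$(\alpha,B)$-learnable. For $\beta$ below a small constant, error $\beta$ requires
$n=\Omega(\sqrt{\alpha dB}/(\beta\eps))$. With $\beta=\tO(\alpha)$, this matches \eqref{eq:law} up to
logarithmic factors.

\begin{proof}
Let $r=\lfloor d/k\rfloor$, and let $x^1,\dots,x^k$ be disjoint blocks of $r$ coordinates of $x$. A
record is either $\bot$, whose loss is $0$, or a pair $(b,z)\in[k]\times\{\pm1\}^r$, whose loss is
$\|x^b-z\|^2$. Here $\|y\|:=|y|/(2\sqrt r)$. This loss takes values in $[0,1]$ and is $2$-Lipschitz
in $x^b$ with respect to $\|\cdot\|$.

\emph{Proof of (1).} Fix a continuous convex $\psi$, and let $x(S)$ be a minimizer of $F_S+\psi$,
chosen without regard to the order of $S$. Let $S\sim\cP^B$, and form $S'$ by replacing its first
record $s$ with an independent copy $s'$. Put $x=x(S)$, $x'=x(S')$, and
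\[A=f(x';s)-f(x;s),\qquad A'=f(x;s')-f(x';s').\]
By exchangeability, $\E A=\E A'=\E[F_\cP(x)-F_S(x)]$.

Let $N_j$ and $N'_j$ count the records of $S$ and $S'$ in block $j$, and let
$\Delta_j=\|x^j-x'^j\|$. Let $b$ and $b'$ be the blocks of $s$ and $s'$. Below, a term belonging to a
record $\bot$ is omitted. The two objectives grow quadratically away from their minimizers, and
adding the two growth inequalities gives
\[A+A'\ge\sum_j(N_j+N'_j)\Delta_j^2\ge N_b\Delta_b^2+N'_{b'}\Delta_{b'}^2.\]
On the other hand, $A+A'\le2\Delta_b+2\Delta_{b'}$. The Cauchy--Schwarz inequality now yields
$A+A'\le4/N_b+4/N'_{b'}$. The sum of $1/N_j$ over all records of $S$, where $j$ is the record's block,
is at most $k$. Hence $\E[1/N_b]\le k/B$, and likewise $\E[1/N'_{b'}]\le k/B$. We conclude that
\[\E(F_\cP+\psi)(x)-\E\min(F_S+\psi)\le4k/B.\]
The number $\min(F_\cP+\psi)$ lies between the two expectations on the left. This proves both claims
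of (1).

\emph{Proof of (2).} Let $k'=\min\{k,n\}$ and
$\ell=\max\{1,\lfloor\min\{n/k',\sqrt r/(36\eps)\}\rfloor\}$. Independently for each $b\le k'$, draw
$\theta$ uniformly from $[-1,1]^r$. Then draw $\ell$ records $(b,z_1),\dots,(b,z_\ell)$ whose
coordinates are independent signs with $\E[z_i\mid\theta]=\theta$. Fill the rest of the dataset
with $\bot$.

Fix one of these blocks. Let $\bar z$ be the mean of its $z_i$, and let $y$ be the corresponding
block of the output. This block contributes $\frac\ell{4rn}|y-\bar z|^2$ to the excess risk. We show
that
\begin{equation}\label{eq:mse}
\E|y-\bar z|^2\ge r/40.
\end{equation}
Summing over blocks then gives expected excess risk at least
$k'\ell/(160n)=\Omega(\min\{1,k\sqrt r/(n\eps)\})$. This proves (2), because $r\ge d/(2k)$.

Suppose first that $\ell\le\sqrt r/(36\eps)$, and put $Z_i=\ip y{z_i-\theta}$. For a coordinate $j$,
let $h(t)=\E[y_j\mid\theta_j=t]$, which is a polynomial in $t$. Differentiating the likelihood and
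then integrating by parts gives
\[\E\Big[y_j\sum_i(z_{ij}-\theta_j)\Big]=\E[(1-\theta_j^2)h'(\theta_j)]=2\E[\theta_jy_j].\]
Thus $\sum_i\E Z_i=2\E\ip y\theta$.

Let $y'$ be the output block when $z_i$ is redrawn given $\theta$, and let
$Z_i'=\ip{y'}{z_i-\theta}$, with the original $z_i$. Then $Z_i'$ has mean $0$ and variance at most
$r$. Its positive and negative parts therefore have a common mean $a\le\sqrt r/2$. Both $|Z_i|$ and
$|Z_i'|$ are at most $2r$. Integrating the privacy inequality over the upper and lower tails gives
\[\E Z_i\le(e^\eps a+2r\delta)-e^{-\eps}(a-2r\delta)\le\sqrt r\sinh\eps+4r\delta\le2\eps\sqrt r.\]
It follows that
\[\E\ip y{\bar z}=\Big(\frac12+\frac1\ell\Big)\sum_i\E Z_i\le3\ell\eps\sqrt r\le\frac r{12}.\]
Since $\E|\bar z|^2\ge\E|\theta|^2=r/3$, we get $\E|y-\bar z|^2\ge r/6$.

In the remaining case $\ell=1$, and $\bar z=z_1$ is uniform on $\{\pm1\}^r$. Flipping $z_{1j}$ changes
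the law of the output by at most $1-e^{-\eps}+\delta<0.84$ in total variation. Hence
$\E[y_jz_{1j}]\le0.84$, and $\E(y_j-z_{1j})^2\ge0.16^2>1/40$. So \eqref{eq:mse} holds in both cases.
\end{proof}

\begin{thebibliography}{GLL+23b}\small

\bibitem[AAS26]{AAS26} M.~Afzali, H.~Ashtiani, and A.~Smith. Private evaluation of high-dimensional
functions. arXiv:2610.24477, 2026.

\bibitem[AFKT21]{AFKT21} H.~Asi, V.~Feldman, T.~Koren, and K.~Talwar. Private stochastic convex
optimization: optimal rates in $\ell_1$ geometry. \emph{ICML}, 2021.

\bibitem[BE02]{BE02} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR},
2:499--526, 2002.

\bibitem[Ber73]{Ber73} D.~P.~Bertsekas. Stochastic optimization problems with nondifferentiable cost
functionals. \emph{J.~Optim.\ Theory Appl.}, 12:218--231, 1973.

\bibitem[BFTT19]{BFTT19} R.~Bassily, V.~Feldman, K.~Talwar, and A.~Thakurta. Private stochastic convex
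optimization with optimal rates. \emph{NeurIPS}, 2019.

\bibitem[BGN21]{BGN21} R.~Bassily, C.~Guzm\'an, and A.~Nandi. Non-Euclidean differentially private
stochastic convex optimization. \emph{COLT}, 2021.

\bibitem[BKL+20]{BKL+20} S.~Bubeck, B.~Klartag, Y.~T.~Lee, Y.~Li, and M.~Sellke. Chasing nested convex
bodies nearly optimally. \emph{SODA}, 2020.

\bibitem[BST14]{BST14} R.~Bassily, A.~Smith, and A.~Thakurta. Private empirical risk minimization:
efficient algorithms and tight error bounds. \emph{FOCS}, 2014.

\bibitem[BUV14]{BUV14} M.~Bun, J.~Ullman, and S.~Vadhan. Fingerprinting codes and the price of
approximate differential privacy. \emph{STOC}, 2014.

\bibitem[CD20]{CD20} R.~Cummings and D.~Durfee. Individual sensitivity preprocessing for data privacy.
\emph{SODA}, 2020.

\bibitem[CLPS24]{CLPS24} K.~Chaudhuri, P.-L.~Loh, S.~Pandey, and P.~Sarkar. On differentially private
U statistics. \emph{NeurIPS}, 2024.

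\bibitem[CLY24]{CLY24} D.~Carmon, R.~Livni, and A.~Yehudayoff. The sample complexity of ERMs in
stochastic convex optimization. \emph{AISTATS}, 2024.

\bibitem[DRS22]{DRS22} J.~Dong, A.~Roth, and W.~J.~Su. Gaussian differential privacy.
\emph{J.~R.~Stat.\ Soc.~B}, 84(1):3--37, 2022.

\bibitem[DSS+15]{DSS+15} C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman, and S.~Vadhan. Robust traceability
from trace amounts. \emph{FOCS}, 2015.

\bibitem[FDY22]{FDY22} J.~Fang, W.~Dong, and K.~Yi. Shifted inverse: a general mechanism for monotonic
functions under user differential privacy. \emph{CCS}, 2022.

\bibitem[FKT20]{FKT20} V.~Feldman, T.~Koren, and K.~Talwar. Private stochastic convex optimization:
optimal rates in linear time. \emph{STOC}, 2020.

\bibitem[GLL22]{GLL22} S.~Gopi, Y.~T.~Lee, and D.~Liu. Private convex optimization via exponential
mechanism. \emph{COLT}, 2022.

\bibitem[GLL+23]{GLL+23} S.~Gopi, Y.~T.~Lee, D.~Liu, R.~Shen, and K.~Tian. Private convex optimization
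in general norms. \emph{SODA}, 2023. arXiv:2207.08347.

\bibitem[GLL+23b]{GLL+23b} S.~Gopi, Y.~T.~Lee, D.~Liu, R.~Shen, and K.~Tian. Algorithmic aspects of
the log-Laplace transform and a non-Euclidean proximal sampler. \emph{COLT}, 2023. arXiv:2302.06085.

\bibitem[GST26]{GST26} A.~Gu, B.~Shi, and K.~Tian. Functional stochastic localization.
arXiv:2602.03999, 2026.

\bibitem[Jam78]{Jam78} R.~C.~James. Nonreflexive spaces of type 2. \emph{Israel J.~Math.}, 30:1--13,
1978.

\bibitem[LRSS25]{LRSS25} E.~Linder, S.~Raskhodnikova, A.~Smith, and T.~Steinke. Privately evaluating
untrusted black-box functions. \emph{STOC}, 2025.

\bibitem[MT07]{MT07} F.~McSherry and K.~Talwar. Mechanism design via differential privacy.
\emph{FOCS}, 2007.

\bibitem[NRS07]{NRS07} K.~Nissim, S.~Raskhodnikova, and A.~Smith. Smooth sensitivity and sampling in
private data analysis. \emph{STOC}, 2007.

\bibitem[RS16]{RS16} S.~Raskhodnikova and A.~Smith. Lipschitz extensions for node-private graph
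statistics and the generalized exponential mechanism. \emph{FOCS}, 2016.

\bibitem[RZ16]{RZ16} D.~Russo and J.~Zou. Controlling bias in adaptive data analysis using information
theory. \emph{AISTATS}, 2016.

\bibitem[SST11]{SST11} N.~Srebro, K.~Sridharan, and A.~Tewari. On the universality of online mirror
descent. \emph{NIPS}, 2011.

\bibitem[TTZ14]{TTZ14} K.~Talwar, A.~Thakurta, and L.~Zhang. Private empirical risk minimization beyond
the worst case: the effect of the constraint set geometry. arXiv:1411.5417, 2014.

\end{thebibliography}
\end{document}
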